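# A short convergence proof for parallel inertial extragradient approximants with fixed-point closed demimetric operators

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short, self-contained proof of strong convergence for the parallel hybrid inertial extragradient algorithm of Arfat, Khan, Kumam, Kumam and Sitthithakerngkiet. The algorithm seeks a common solution, assumed to exist, of finitely many pseudomonotone Lipschitz-type equilibrium problems and finitely many fixed point problems for demimetric operators in a Hilbert space. The proof rests on one elementary property of strongly convex minimization and uses neither the weak topology nor subdifferentials. The published theorem omits a closedness hypothesis on the operators, and we show that it is false without one. We assume fixed-point closedness, which is weaker than the demiclosedness used tacitly in the published proof. The step size restrictions are unchanged, the summability condition on the inertial terms is removed, and weak continuity of the bifunctions is relaxed to norm upper semicontinuity in the first variable.

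**Keywords:** extragradient method; shrinking projection; inertial extrapolation; equilibrium problem; demimetric operator; strong convergence

**Mathematics Subject Classification:** 47H05, 47H10, 47J25

## 1. Introduction

Many models in optimization and game theory can be written as a fixed point problem (FPP) or as an equilibrium problem (EP) in the sense of Blum and Oettli [5]. In infinite dimensions, the basic iterations for these problems generally converge only weakly. The shrinking projection method of Takahashi, Takeuchi and Kubota [15] obtains strong convergence by projecting the starting point onto a decreasing sequence of convex sets. It is often combined with Polyak's inertial extrapolation [12].

In 2008, Quoc, Muu and Hien [13] studied an extension of Korpelevich's extragradient method [10] to the pseudomonotone EP. Anh [1] coupled it with an FPP, and Hieu, Muu and Anh [7] gave parallel versions for finite families. Shrinking versions for quasi-nonexpansive operators appear in [9]. In 2022, Arfat et al. [2] proposed a parallel inertial algorithm for demimetric operators. Their main result, [2, Theorem 3.1], asserts its strong convergence. As in [7], the proof identifies weak cluster points by subdifferential calculus and then applies the Kadec–Klee property.

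The closest earlier work in method is that of Bauschke, Chen and Wang [3]. They analysed an abstract shrinking projection scheme by a Cauchy sequence argument, and showed that for a quasi-nonexpansive operator fixed-point closedness can replace demiclosedness. Zhou, Tan and Li [18] and Uba [17] use the Cauchy argument with bounded inertial parameters. We borrow these ideas. They leave the problem-specific work to be done: the shrinking sets must contain every solution, and the limit must solve each individual EP and FPP.

Our simplification is to obtain both facts from the same short computation, Lemma 3.2. It shows that, at any solution, the function defining the new half-space dominates a sum of squared residuals. The function is therefore nonnegative there, so no solution is cut off. It also tends to zero, so the residuals vanish.

One correction is unavoidable. As printed, [2, Theorem 3.1] is false (Example 4.1). Its proof uses demiclosedness of $Id-T_j$ at zero, which is not assumed and does not follow from the demimetric property. We prove the full conclusion under the weaker hypothesis of fixed-point closedness. Without that hypothesis, we still obtain strong convergence to a common solution of the equilibrium problems, with vanishing fixed point residuals.

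Section 2 gives the assumptions and the one auxiliary inequality. Section 3 contains the proof and its consequences for the other algorithms of [2]. Section 4 contains two examples concerning the hypotheses.

## 2. Preliminaries

Let $\mathcal H$ be a real Hilbert space and let $K\subseteq\mathcal H$ be nonempty, closed and convex. The arrow $\to$ denotes norm convergence. We write $\Pi_Cx$ for the point of a set $C$ nearest to $x$, when that point exists and is unique.

Let $\eta<1$. An operator $T:\mathcal H\to\mathcal H$ with $Fix(T)\ne\emptyset$ is *$\eta$-demimetric* [14] if

$$2\langle x-z,\,x-Tx\rangle\ge(1-\eta)\|x-Tx\|^2\qquad(x\in\mathcal H,\ z\in Fix(T)).\tag{2.1}$$

An operator $T$ is *fixed-point closed* [3] if $x_k\to x$ and $x_k-Tx_k\to0$ imply $Tx=x$. This holds if $T$ is continuous. It also holds if $Id-T$ is demiclosed at zero, which is the same implication for weakly convergent $(x_k)$.

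The algorithm evaluates bifunctions at extrapolated points, which may leave $K$. We therefore let the first variable range over a set $D$ with $K\subseteq D\subseteq\mathcal H$. For $g:D\times K\to\mathbb R$, put

$$EP(g)=\{x\in K: g(x,y)\ge0\ \text{ for all }y\in K\}.$$

**Assumption 2.1.** *There are constants $d_1,d_2\ge0$ such that each $g\in\{g_1,\dots,g_M\}$ satisfies:*

*(A1) if $x,y\in K$ and $g(x,y)\ge0$, then $g(y,x)\le0$;*

*(A2) $g(x,z)\le g(x,y)+g(y,z)+d_1\|x-y\|^2+d_2\|y-z\|^2$ for $x\in D$ and $y,z\in K$;*

*(A3) $g(\cdot,y)$ is norm upper semicontinuous on $K$ for each $y\in K$;*

*(A4) $g(x,\cdot)$ is convex and lower semicontinuous on $K$ for each $x\in D$.*

The literal setting of [2] is $D=K$, in which the algorithm has a meaning only if the extrapolated points stay in $K$. In that setting, [2, Assumption 2.1] implies ours, once the misprint in its definition of pseudomonotonicity is corrected. Indeed, weak continuity implies (A3), and a function that is subdifferentiable on $K$ is finite and lower semicontinuous there.

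Let $T_j:\mathcal H\to\mathcal H$ be $\eta_j$-demimetric for $j=1,\dots,N$. The problem is to find a point of

$$\Gamma:=\bigcap_{i=1}^M EP(g_i)\cap\bigcap_{j=1}^N Fix(T_j).$$

We quote only the standard fact that gives the steps of the algorithm a meaning [4, Chapter 12]: if $f$ is a real, convex, lower semicontinuous function on a nonempty closed convex set $C$ and $a\in\mathcal H$, then $f+\|\cdot-a\|^2$ has a unique minimizer on $C$.

Our one tool is the classical three-point inequality (see, e.g., [6]).

**Lemma 2.2.** *Let $f$ be a real convex function on a convex set $C$, and let $x$ minimize $F=f+\|\cdot-a\|^2$ on $C$. Then*

$$F(x)+\|y-x\|^2\le F(y)\qquad(y\in C).$$

*Proof.* For $0<t<1$, minimality, convexity of $f$ and expansion of the square give

$$F(x)\le F((1-t)x+ty)\le(1-t)F(x)+tF(y)-t(1-t)\|y-x\|^2 .$$

Subtract $(1-t)F(x)$, divide by $t$ and let $t\downarrow0$. ∎

## 3. Algorithm and convergence analysis

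The following is Algorithm 1 of [2].

---

**Algorithm 1** (parallel hybrid inertial extragradient algorithm)

**Initialization.** Take $p_0,p_1\in\mathcal H$ and $C_1=\mathcal H$. Take weights $\alpha_j>0$ with $\sum_{j=1}^N\alpha_j=1$, a step size $\mu>0$ with $2\mu\max\{d_1,d_2\}<1$, and real sequences $(\xi_k)$, $(\gamma_k)$. Start with $k=1$.

**Step 1.** For $1\le i\le M$ and $1\le j\le N$, compute

$$\begin{cases}
e_k=p_k+\xi_k(p_k-p_{k-1}),\\
u_{i,k}=\arg\min\{\mu g_i(e_k,y)+\frac12\|y-e_k\|^2:y\in K\},\\
v_{i,k}=\arg\min\{\mu g_i(u_{i,k},y)+\frac12\|y-e_k\|^2:y\in K\},\\
i_k\in\arg\max_i\|v_{i,k}-p_k\|,\qquad \bar v_k=v_{i_k,k},\\
s_{j,k}=(1-\gamma_k)\bar v_k+\gamma_kT_j\bar v_k,\qquad w_k=\sum_{j}\alpha_js_{j,k}.
\end{cases}$$

Stop if $w_k=\bar v_k=e_k=p_k$.

**Step 2.** Put

$$C_{k+1}=\{z\in C_k:\|w_k-z\|^2\le\|e_k-z\|^2\},\qquad p_{k+1}=\Pi_{C_{k+1}}p_1,$$

and repeat with $k+1$ in place of $k$.

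---

These are the same sets $C_{k+1}$ as in [2], because

$$\|e_k-z\|^2=\|p_k-z\|^2+\xi_k^2\|p_k-p_{k-1}\|^2+2\xi_k\langle p_k-z,p_k-p_{k-1}\rangle .$$

**Theorem 3.1.** *Let Assumption 2.1 hold, let each $T_j$ be $\eta_j$-demimetric, and let $\Gamma\neq\emptyset$. Suppose that the points $e_k$ lie in $D$ (automatic if $D=\mathcal H$), that $(\xi_k)$ is bounded, and that*

$$0<a^*\le\gamma_k\le\min_j(1-\eta_j)\qquad(k\ge1).$$

*Then Algorithm 1 is well defined, and the following hold.*

*(i) If it does not stop, then $(p_k)$ converges strongly to a point $p\in\bigcap_iEP(g_i)$. Moreover, $\bar v_k\to p$ and $\bar v_k-T_j\bar v_k\to0$ for every $j$.*

*(ii) If, in addition, every $T_j$ is fixed-point closed, then $p=\Pi_\Gamma p_1$.*

*(iii) If it stops at index $k$, then $p_k=\Pi_\Gamma p_1$.*

In [2] it is required that $\xi_k\in[0,1)$ and $\sum_k\xi_k\|p_k-p_{k-1}\|<\infty$. The first condition implies ours, and the second is not needed.

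The next lemma contains all the computation. Put $c=1-2\mu\max\{d_1,d_2\}>0$ and

$$r_{i,k}=c\,\big(\|u_{i,k}-e_k\|^2+\|v_{i,k}-u_{i,k}\|^2\big).$$

**Lemma 3.2.** *Under the hypotheses of Theorem 3.1, the points computed in Step 1 of the algorithm satisfy, for all $i$, all $y\in K$ and all $z\in\Gamma$,*

$$r_{i,k}\le\|e_k-y\|^2-\|v_{i,k}-y\|^2+2\mu g_i(u_{i,k},y),\tag{3.1}$$

$$r_{i_k,k}+\sum_j\alpha_j\|s_{j,k}-w_k\|^2\le\|e_k-z\|^2-\|w_k-z\|^2.\tag{3.2}$$

*Proof.* We drop the indices $i$ and $k$. Lemma 2.2, applied to the minimizers $u$ and $v$, gives

$$\begin{aligned}
2\mu g(e,u)+\|u-e\|^2+\|v-u\|^2&\le2\mu g(e,v)+\|v-e\|^2,\\
2\mu g(u,v)+\|v-e\|^2+\|y-v\|^2&\le2\mu g(u,y)+\|y-e\|^2.
\end{aligned}$$

By (A2), $g(e,v)-g(e,u)-g(u,v)\le d_1\|u-e\|^2+d_2\|v-u\|^2$. Adding the two lines therefore gives (3.1).

Next, expanding the square and using (2.1), we get

$$\|s_j-z\|^2\le\|\bar v-z\|^2-\gamma(1-\eta_j-\gamma)\|\bar v-T_j\bar v\|^2\le\|\bar v-z\|^2 .$$

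Since $\sum_j\alpha_j(s_j-w)=0$, it follows that

$$\sum_j\alpha_j\|s_j-w\|^2+\|w-z\|^2=\sum_j\alpha_j\|s_j-z\|^2\le\|\bar v-z\|^2 .$$

Add to this (3.1) with $i=i_k$ and $y=z$, whose last term is nonpositive by (A1). The result is (3.2). ∎

**Proof of Theorem 3.1.** The inequality defining $C_{k+1}$ is affine in $z$, and it holds on $\Gamma$ by (3.2). By induction, each $C_k$ is closed, convex and contains $\Gamma$. Hence the algorithm is well defined. Since $p_k=\Pi_{C_k}p_1$, Lemma 2.2 with $f=0$ gives

$$\|x-p_k\|^2\le\|x-p_1\|^2-\|p_k-p_1\|^2\qquad(x\in C_k).\tag{3.3}$$

Suppose first that the algorithm does not stop.

**Step 1.** *The sequences $(p_k)$, $(e_k)$ and $(w_k)$ have a common limit.*

Taking $x\in\Gamma$ in (3.3) shows that $(\|p_k-p_1\|)$ is bounded. Taking $x=p_m$ with $m\ge k$ shows that it is nondecreasing, hence convergent, and then that $(p_k)$ is Cauchy. The limit $p$ lies in every $C_k$, as these sets are closed and nested. Since $(\xi_k)$ is bounded, $e_k\to p$. Since $p\in C_{k+1}$, we have $\|w_k-p\|\le\|e_k-p\|\to0$.

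**Step 2.** *Identification of the limit.*

Fix $z\in\Gamma$. By Step 1, the right side of (3.2) tends to zero, so each term on the left does too. Hence $\bar v_k\to p$ and $s_{j,k}\to p$. In particular $p\in K$, and

$$\|\bar v_k-T_j\bar v_k\|\le\|\bar v_k-s_{j,k}\|/a^*\to0 .$$

For each $i$, the choice of $i_k$ gives $\|v_{i,k}-p_k\|\le\|\bar v_k-p_k\|$, so $v_{i,k}\to p$. For each fixed $y\in K$, inequality (3.1) now reads

$$0\le r_{i,k}\le2\mu g_i(u_{i,k},y)+o(1).\tag{3.4}$$

With $y=z$, (A1) gives $r_{i,k}\to0$, so $u_{i,k}\to p$. With $y$ arbitrary, (A3) then gives

$$g_i(p,y)\ge\limsup_{k\to\infty}g_i(u_{i,k},y)\ge0 .$$

This proves (i).

If the $T_j$ are fixed-point closed, then $p\in\Gamma$ by (i). Letting $k\to\infty$ in (3.3) gives $\|p-p_1\|^2+\|x-p\|^2\le\|x-p_1\|^2$ for all $x\in\Gamma$. Thus $p$ is the unique point of $\Gamma$ nearest to $p_1$, which proves (ii).

Finally, suppose that the algorithm stops at index $k$. The right side of (3.2) is then zero, so $s_{j,k}=p_k$, that is, $T_jp_k=p_k$. The choice of $i_k$ gives $v_{i,k}=p_k=e_k$ for every $i$, so (3.4) holds without the $o(1)$ term. Taking $y\in\Gamma$ gives $u_{i,k}=p_k$, and taking $y$ arbitrary then gives $p_k\in EP(g_i)$. Hence $p_k\in\Gamma$, and (3.3) proves (iii). ∎

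**Remark 3.3** (origin of the ingredients). The Cauchy argument of Step 1 follows [3], and [17, 18] for the inertial term. The passage from $i_k$ to every $i$ is as in [7]. For $y\in EP(g_i)$, (3.1) reduces to the estimate of [1, 13]. Keeping $y$ free is familiar from Nemirovski's prox-method [11] and is also done for the EP in [8]. The bound $\|s_j-z\|\le\|\bar v-z\|$ is known from [16]. Our contribution is to combine these facts so that Lemma 3.2 alone does all the problem-specific work.

**Remark 3.4** (what is saved). The table compares the proof with the published one.

| Task | In [2] | Here |
|---|---|---|
| Existence of $\Pi_\Gamma p_1$ | Quoted results on closedness and convexity of $EP(g_i)$ and $Fix(T_j)$ | By-product of (3.3) |
| $\Gamma\subseteq C_k$ | Two quoted lemmas | (3.2) |
| Vanishing of each fixed point residual | A chain of triangle inequalities, then an unproved passage from the average to each term | (3.2) again |
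| $p\in EP(g_i)$ | Subdifferentials, normal cones and weak continuity | (3.1) again |
| Strong convergence | Weak compactness, weak lower semicontinuity and the Kadec–Klee property | (3.3) |

Inserting the Cauchy argument into the proofs of [2] or [7] removes the weak topology but leaves the other ingredients of the first four rows. The abstract result [3, Theorem 1.3], which has no inertia, takes the content of those rows as hypotheses. Note also that the sum in (3.2) controls each $T_j$ even at the endpoint $\gamma_k=1-\eta_j$, where the usual coefficient $\gamma_k(1-\eta_j-\gamma_k)$ is zero.

The case without operators, [2, Corollary 3.3], needs no closedness hypothesis.

**Corollary 3.5.** *Let Assumption 2.1 hold and let $E=\bigcap_iEP(g_i)\neq\emptyset$. Run Algorithm 1 with $w_k=\bar v_k$ and bounded $(\xi_k)$, and suppose that the points $e_k$ lie in $D$. Then $(p_k)$ stops at, or converges strongly to, $\Pi_Ep_1$.*

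*Proof.* Take $T_j=Id$, $\eta_j=0$ and $\gamma_k=1$ in Theorem 3.1. ∎

The same proof handles the Halpern variant in [2].

---

**Algorithm 2** (Halpern variant)

Take $q\in\mathcal H$ and $\beta_k\in(0,1)$. In Algorithm 1, also compute $t_k=\beta_kq+(1-\beta_k)w_k$, add $t_k=p_k$ to the stopping test, and use

$$C_{k+1}=\{z\in C_k:\|t_k-z\|^2\le\beta_k\|q-z\|^2+(1-\beta_k)\|e_k-z\|^2\}.$$

---

**Theorem 3.6.** *Under the hypotheses of Theorem 3.1, if $\beta_k\to0$, then Algorithm 2 is well defined and satisfies (i)–(iii).*

*Proof.* The new inequality is again affine in $z$. It holds on $\Gamma$ by (3.2) and convexity of $\|\cdot\|^2$, so the algorithm is well defined and (3.3) holds. If it does not stop, we obtain as before $p_k\to p\in\bigcap_kC_k$ and $e_k\to p$. Putting $z=p$ in the new inequality gives $t_k\to p$, and hence $w_k=(t_k-\beta_kq)/(1-\beta_k)\to p$. Step 2 of the proof and the stopping case are unchanged. ∎

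For an operator $A$, let $VI(K,A)$ be the set of $x\in K$ with $\langle Ax,y-x\rangle\ge0$ for all $y\in K$. Call $A$ pseudomonotone on $K$ if the bifunction $\langle Ax,y-x\rangle$ satisfies (A1).

**Theorem 3.7.** *Let $A_1,\dots,A_M:\mathcal H\to\mathcal H$ be $L$-Lipschitz and pseudomonotone on $K$, and let $0<\mu<1/L$. Let each $T_j$ be $\eta_j$-demimetric and fixed-point closed, and suppose that*

$$\Gamma=\bigcap_iVI(K,A_i)\cap\bigcap_jFix(T_j)\neq\emptyset.$$

*Take $(\xi_k)$ and $(\gamma_k)$ as in Theorem 3.1. Then Algorithm 1, with*

$$u_{i,k}=\Pi_K(e_k-\mu A_ie_k),\qquad v_{i,k}=\Pi_K(e_k-\mu A_iu_{i,k}),$$

*stops at, or converges strongly to, $\Pi_\Gamma p_1$.*

*Proof.* Put $D=\mathcal H$ and $g_i(x,y)=\langle A_ix,y-x\rangle$. Conditions (A1), (A3) and (A4) are immediate. Condition (A2) holds with $d_1=d_2=L/2$, since

$$g_i(x,z)-g_i(x,y)-g_i(y,z)=\langle A_ix-A_iy,z-y\rangle\le\tfrac L2\big(\|x-y\|^2+\|y-z\|^2\big).$$

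Completing the square turns the two minimizations into the stated projections, and Theorem 3.1 applies. ∎

## 4. Examples

The first example shows that the closedness hypothesis in Theorem 3.1(ii) cannot be deleted.

**Example 4.1.** Let $\mathcal H=K=D=\mathbb R$, $M=1$, $g_1\equiv0$, $d_1=d_2=1$ and $\mu=\frac14$. Let $N=2$, $\alpha_1=\alpha_2=\frac12$ and $T_1=T_2=T$, where

$$Tx=\begin{cases}(x+1)/2,&x>1,\\0,&x\le1.\end{cases}$$

Then $Fix(T)=\{0\}$ and $|Tx|\le|x|$, which is (2.1) with $\eta=0$. Thus $\Gamma=\{0\}$. Take $\xi_k=0$, $\gamma_k=\gamma\in(0,1]$ and $p_0=p_1=2$. Every printed hypothesis of [2, Theorem 3.1] holds.

If $p_k>1$, then $\bar v_k=e_k=p_k$ and $w_k=p_k-\frac\gamma2(p_k-1)<p_k$. The algorithm does not stop, and the new constraint is $z\le p_k-\frac\gamma4(p_k-1)$. By induction,

$$C_{k+1}=(-\infty,p_{k+1}],\qquad p_{k+1}=1+(1-\gamma/4)^k .$$

Hence $p_k\to1\notin\Gamma$. Here $p_k-Tp_k\to0$ while $T1\ne1$, so $T$ is not fixed-point closed.

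The second example shows that (A3) is a real relaxation of weak continuity.

**Example 4.2.** Let $K$ be the closed unit ball of an infinite-dimensional space $\mathcal H$, and let $g(x,y)=\langle x,y-x\rangle$. An orthonormal sequence $(x_n)$ converges weakly to $0$, but $g(x_n,0)=-1$ and $g(0,0)=0$. So $g$ fails the weak continuity required in [2]. It satisfies Assumption 2.1, being the case $A_i=Id$ in the proof of Theorem 3.7.

## 5. Conclusions

Under Assumption 2.1 and the stated conditions on the parameters and the domain, both algorithms of [2] reach or converge strongly to the common solution nearest to $p_1$, provided that a common solution exists and the demimetric operators are fixed-point closed. The proof consists of three applications of the three-point inequality, an identity for weighted means and a Cauchy argument. It needs neither summable inertial terms nor weakly continuous bifunctions. Example 4.1 shows that some hypothesis beyond those printed in [2] is necessary.

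## References

1. P. N. Anh, A hybrid extragradient method for pseudomonotone equilibrium problems and fixed point problems, *Bull. Malays. Math. Sci. Soc.*, **36** (2013), 107–116.
2. Y. Arfat, M. A. A. Khan, P. Kumam, W. Kumam, K. Sitthithakerngkiet, Iterative solutions via some variants of extragradient approximants in Hilbert spaces, *AIMS Math.*, **7** (2022), 13910–13926.
3. H. H. Bauschke, J. Chen, X. Wang, A projection method for approximating fixed points of quasi nonexpansive mappings without the usual demiclosedness condition, *J. Nonlinear Convex Anal.*, **15** (2014), 129–135. arXiv:1211.1639.
4. H. H. Bauschke, P. L. Combettes, *Convex analysis and monotone operator theory in Hilbert spaces*, 2nd ed., Springer, 2017.
5. E. Blum, W. Oettli, From optimization and variational inequalities to equilibrium problems, *Math. Stud.*, **63** (1994), 123–145.
6. G. Chen, M. Teboulle, Convergence analysis of a proximal-like minimization algorithm using Bregman functions, *SIAM J. Optim.*, **3** (1993), 538–543.
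7. D. V. Hieu, L. D. Muu, P. K. Anh, Parallel hybrid extragradient methods for pseudomonotone equilibrium problems and nonexpansive mappings, *Numer. Algorithms*, **73** (2016), 197–217. arXiv:1512.07296.
8. C. Izuchukwu, G. Ogwo, B. Zinsou, A new inertial condition on the subgradient extragradient method for solving pseudomonotone equilibrium problem, 2023. arXiv:2310.20368.
9. M. Khonchaliew, A. Farajzadeh, N. Petrot, Shrinking extragradient method for pseudomonotone equilibrium problems and quasi-nonexpansive mappings, *Symmetry*, **11** (2019), 480.
10. G. M. Korpelevich, The extragradient method for finding saddle points and other problems, *Ekon. Mat. Metody*, **12** (1976), 747–756.
11. A. Nemirovski, Prox-method with rate of convergence $O(1/t)$ for variational inequalities with Lipschitz continuous monotone operators and smooth convex-concave saddle point problems, *SIAM J. Optim.*, **15** (2004), 229–251.
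12. B. T. Polyak, Some methods of speeding up the convergence of iteration methods, *USSR Comput. Math. Math. Phys.*, **4** (1964), 1–17.
13. T. D. Quoc, L. D. Muu, N. V. Hien, Extragradient algorithms extended to equilibrium problems, *Optimization*, **57** (2008), 749–776.
14. W. Takahashi, The split common fixed point problem and the shrinking projection method in Banach spaces, *J. Convex Anal.*, **24** (2017), 1015–1028.
15. W. Takahashi, Y. Takeuchi, R. Kubota, Strong convergence theorems by hybrid methods for families of nonexpansive mappings in Hilbert spaces, *J. Math. Anal. Appl.*, **341** (2008), 276–286.
16. W. Takahashi, C. F. Wen, J. C. Yao, The shrinking projection method for a finite family of demimetric mappings with variational inequality problems in a Hilbert space, *Fixed Point Theory*, **19** (2018), 407–419.
17. M. O. Uba, Perturbation-resilient inertial Krasnosel'skiĭ-type hybrid retractions for generalized nonexpansive mappings, 2026. arXiv:2606.00528.
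18. Z. Zhou, B. Tan, S. Li, An inertial shrinking projection algorithm for split common fixed point problems, 2020. arXiv:2004.04321.
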